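\documentclass[leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tF}{\tilde F}
\newcommand{\tG}{\tilde G}
\newcommand{\tH}{\tilde H}
\newcommand{\tD}{\tilde\Delta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{\Large Recovering one-sided distributions from the number of constant periods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subdiffusions and renewal processes are often fitted using only the number of constant periods observed in a fixed time interval $[0,T]$. This paper establishes when that number determines the entire distribution $F$ of the lengths of the periods on $[0,T]$. Among all distributions with a monotone density near the origin, a driftless self-decomposable $F$ is determined if and only if $\int_{0+}\frac{\log t}{\log F(t)}\frac{\mathrm{d}t}{t}=\infty$, and every $F$ that varies regularly at the origin with a positive index is determined. Thus gamma, Weibull, Mittag--Leffler and lognormal distributions can be recovered from counts, while stable and inverse Gaussian distributions cannot. We construct a nonparametric estimator which is consistent for fixed $T$. For nonincreasing densities with power behavior at the origin, we prove that the minimax rate based on $n$ counts is $\log\log n/\log n$ and that the estimator attains it.
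\end{abstract}

\section{Introduction}\label{section_1}

A particle in a trapping medium and the price of a rarely traded stock both stay at rest for random periods of time. In the simplest model, the lengths $Z_1,Z_2,\ldots$ of these constant periods are i.i.d.\ with a distribution $F$ on $(0,\infty)$. Often the lengths are not recorded, and one only knows the number $K$ of periods completed by a fixed time $T$. Its distribution is given by
\begin{align}\label{count}
\PP(K\ge k)=\PP(Z_1+\cdots+Z_k\le T)=F^{*k}(T),\qquad k\ge 1.
\end{align}
Clearly, $K$ says nothing about the shape of $F$ beyond $T$. We ask whether it says everything about $F$ up to $T$, and if so, how many counts are needed to learn it.

Existing methods for such data are parametric. Count models with gamma and Weibull waiting times were developed in \cite{Winkelmann} and \cite{McShane}, and the computation of \eqref{count} for general families is treated in \cite{BakerKharrat}. In \cite{KK}, Kerger and Kobayashi took $F$ to be the distribution of an increment $D_\delta$ of a $\beta$-stable subordinator and estimated $\beta$ from the sample mean of $n$ copies of $K$. Their estimator is consistent when both $n$ and $T$ go to infinity, and their proposal to work with the number of constant periods is the starting point of this paper. Nonparametric methods for renewal processes, such as those in \cite{Vardi,Duval}, use the event times or observations on a fine time grid.

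The closest earlier results come from analysis. The generating function of the sequence \eqref{count} is essentially the characteristic function of a convolution operator with a rank-one perturbation. Convolution kernels were recovered from spectral data of this kind in \cite{Buterin06,Buterin07,Ignatyev}, for operators that are perturbations of a derivative or integral of a prescribed integer or fractional order. In our setting, this corresponds to prescribing a power behavior of $F$ at the origin, with a regular remainder. In the opposite direction, the convolution powers of a function need not span $L^1(0,1)$ even if its support contains $0$; see \cite{GinsbergNewman,Potts}. As we will see, this obstructs recovery from counts.

Our main result, Theorem \ref{theorem_main}, locates the boundary between these two situations. A self-decomposable distribution $F$ is determined on $[0,T]$ by the distribution of $K$ if and only if
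\begin{align}\label{criterion}
\int_{0+}\frac{\log t}{\log F(t)}\,\frac{\mathrm{d}t}{t}=\infty .
\end{align}
The competing distributions are only required to have a monotone density in some neighborhood of the origin. The criterion does not involve $T$ or the tail of $F$, and it plays the role that the conditions of Carleman and Krein play in the moment problem. The theorem leads to an estimator of $F$ that is consistent for fixed $T$; see Theorem \ref{theorem_consistency}. Theorem \ref{theorem_minimax} gives the exact minimax rate for nonincreasing densities. Section \ref{section_5} classifies the standard models, including that of \cite{KK}.

\section{Self-decomposable distributions and their exponents}\label{section_2}

Throughout the paper, a measure and its distribution function share the same symbol, $z=\sigma+iy$ is a complex number, and $\tH(z)=\int e^{-zt}H(\mathrm{d}t)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\mathcal{M}$ be the class of distributions on $(0,\infty)$ that have a monotone density on some interval $(0,t_0)$. Nothing is assumed outside that interval.

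We call $F$ \textit{self-decomposable} if $\tF=e^{-\psi}$, where
\[
\psi(z)=\int_0^\infty(1-e^{-zt})\frac{q(t)}{t}\dd t
\]
is finite and $q\ge0$ is nonincreasing and not identically zero. In particular, we always assume that there is no drift. Such an $F$ has support $[0,\infty)$ and a unimodal density (Theorems 24.10, 27.13 and 53.1 of \cite{Sato}). Hence $F\in\mathcal{M}$, and its density is bounded away from zero on compact subsets of $(0,\infty)$. Set
\begin{align}\label{Phi}
\Phi(z)=z\psi'(z)=z\int_0^\infty e^{-zt}q(t)\dd t=\int_0^\infty(1-e^{-zt})\,(-\mathrm{d}q(t)).
\end{align}
These formulas show that $\Phi(s)$ is nondecreasing and $\Phi(s)/s$ is nonincreasing for $s>0$, and that $\re\Phi(z)\ge\Phi(\sigma)$.

\begin{proposition}\label{prop_Phi}
Let $F$ be self-decomposable and let $S=\{s\ge2:\Phi(s)\le\log^2s,\ \Phi(16s)\le2\Phi(s)\}$.
\begin{enumerate}
\item[\emph{(a)}] Condition \eqref{criterion} is equivalent to $\int_2^\infty\frac{\mathrm{d}s}{s\Phi(s)}=\infty$, and also to $\int_S\frac{\mathrm{d}s}{s\Phi(s)}=\infty$.
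\item[\emph{(b)}] If $s\in S$, $0<\sigma\le2s$ and $|y|\le s$, then $\re\psi(z)-\psi(\sigma)\ge c\,\Phi(s)y^2/s^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $s>1$, we have $\psi(s)\le\psi(1)+\Phi(s)\log s$ and $\Phi(s)\log s\le\psi(s^2)$. Thus $\int^\infty\frac{\mathrm{d}s}{s\Phi(s)}$ and $\int^\infty\frac{\log s}{s\psi(s)}\dd s$ diverge together. Since
\[
e^{-1}F(1/s)\le e^{-\psi(s)}\le F(s^{-1/2})+e^{-\sqrt s},
\]
the latter integral diverges exactly when \eqref{criterion} holds. The set where $\Phi(s)>\log^2s$ makes a finite contribution to $\int_2^\infty\frac{\mathrm{d}s}{s\Phi(s)}$. So does the set where $\Phi(16s)>2\Phi(s)$, because there $1/\Phi(s)\le2(1/\Phi(s)-1/\Phi(16s))$, and the integral of this difference against $\mathrm{d}s/s$ telescopes.

(b) Let $Q(t)=\int_0^tq$. By \eqref{Phi} and the monotonicity of $q$, $e^{-1}sQ(1/s)\le\Phi(s)\le2sQ(1/s)$. So for $s\in S$,
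\[
Q(1/s)-Q(1/(16s))\ge(1/2-e/8)\,\Phi(s)/s .
\]
Now $\re\psi(z)-\psi(\sigma)=\int(1-\cos yt)e^{-\sigma t}t^{-1}q(t)\dd t$, and the factor multiplying $q(t)$ is at least $cy^2/s$ on $[1/(16s),1/s]$.
\end{proof}

\section{Identifiability from the Number of Constant Periods}\label{section_3}

We consider the following two conditions on a distribution $F\in\mathcal{M}$. Both concern only a neighborhood of the origin.
\begin{enumerate}
\item[(RV)] For some $\alpha\in(0,\infty)$ and every $x>0$, $F(xt)/F(t)\to x^\alpha$ as $t\downarrow0$.
\item[(SD)] $F$ agrees near the origin with a self-decomposable distribution and satisfies \eqref{criterion}.
\end{enumerate}

\begin{theorem}\label{theorem_main}
Fix $T>0$.
\begin{enumerate}
\item[\emph{(a)}] Suppose $F\in\mathcal{M}$ satisfies \emph{(RV)} or \emph{(SD)}. If $G\in\mathcal{M}$ and $G^{*k}(T)=F^{*k}(T)$ for all sufficiently large $k$, then $G=F$ on $[0,T)$.
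\item[\emph{(b)}] Suppose $F$ is self-decomposable and \eqref{criterion} fails. Then there is an absolutely continuous distribution $G\ne F$ such that $G=F$ outside $(T/2,T)$ and $G^{*k}(T)=F^{*k}(T)$ for all $k\ge1$.
\end{enumerate}
In particular, a self-decomposable $F$ is determined on $[0,T]$, within $\mathcal{M}$, by the distribution of $K$ if and only if \eqref{criterion} holds.
\end{theorem}

The idea for part (a) is that, for large $w$, the series $\sum_kw^kF^{*k}(T)/k$ is governed by the real root $s$ of $w\tF(s)=1$, the other roots lying further to the left. Equal counts therefore force the transform of $\Delta:=F-G$ at $s$ to be controlled by its values on a curve to the left of $s$. The gain at a single scale is small, but a maximum principle adds up the gains over all scales, and their sum is the integral in Proposition \ref{prop_Phi}(a). The series is a weighted form of the harmonic renewal function of \cite{GOT}. Deducing local equality from exponential closeness of transforms follows the pattern of the local Borg--Marchenko theorem in \cite{Simon}.

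Until the proof of part (a) is complete, let $F$ and $G$ be as in that part. Constants may depend on $F$, $G$ and $T$. Under (SD), let $\psi$ and $\Phi$ belong to the self-decomposable distribution that agrees with $F$ near $0$. If $\Phi$ is bounded, then $s\psi'(s)$ has a finite positive limit, and (RV) holds by Karamata's Tauberian theorem. So in case (SD) we may assume that $\Phi$ is unbounded. In case (RV), put $\ell\equiv1$ and $S=[2,\infty)$. In case (SD), put $\ell=\Phi$ and take $S$ from Proposition \ref{prop_Phi}. In both cases $S$ is closed and
\begin{align}\label{ell}
\int_S\frac{\mathrm{d}\lambda}{\lambda\ell(\lambda)}=\infty,\qquad
\frac1{\ell(\lambda)}\le\frac{\max(1,s/\lambda)}{\ell(s)}\quad(\lambda,s>0).
\end{align}

Choose $t_0$ so that the densities of $F$ and $G$ are monotone on $(0,2t_0)$ and, in case (SD), the agreement holds there. For $H\in\{F,G\}$ with density $h$ near $0$, let $H^\circ$ be the measure on $(0,\infty)$ with density $h(\min(t,t_0))$. Then $H-H^\circ$ is carried by $[t_0,\infty)$, and $\int e^{-\sigma t}|H-H^\circ|(\mathrm{d}t)\le Ce^{-t_0\sigma}$ for $\sigma\ge1$. Moreover,
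\begin{align}\label{monotone}
|\tH^\circ(z)|\le\frac{\sigma}{|z|}\tH^\circ(\sigma)\ \ \textrm{if $h$ is nondecreasing},\qquad
|\tH^\circ(z)|\le3e\,\tH^\circ(|y|)\ \ \textrm{if $h$ is nonincreasing}.
\end{align}
Indeed, in the first case $z\tH^\circ(z)$ is the Laplace transform of a positive measure. In the second, splitting the integral at $1/|y|$ and integrating the upper part by parts gives the bound $3H^\circ(1/|y|)$.

Write $L=\ell(s)$, and call $s$ \textit{admissible} if $L\le2\log^2s$. All large $s\in S$ are admissible. For large admissible $s$, we have $L\ge1$ and
\begin{align}\label{profile}
\tF(\sigma)\ge e^{-C\log^3s},\qquad \frac{cL}{s}\le-\frac{\tF'(\sigma)}{\tF(\sigma)}\le\frac{CL}{s}\qquad(s/8\le\sigma\le8s).
\end{align}
In case (RV), this follows from the Tauberian and monotone density theorems (Section 1.7 of \cite{BGT}). In case (SD), it holds for $e^{-\psi}$ since $\psi'(\sigma)=\Phi(\sigma)/\sigma$, and $\tF-e^{-\psi}$ and its derivative are exponentially small.

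\begin{proposition}\label{prop_close}
For large admissible $s$ and $\sigma\in[s/4,4s]$, we have $|\tG(\sigma)/\tF(\sigma)-1|\le s^{-1/2}$.
\end{proposition}

\begin{proof}
For a distribution $H$ and $w\ge1$, let $M_H(w)=\sum_{k\ge0}w^kH^{*k}(T)$. We claim that
\[
w\tH(\sigma)\le1-\tfrac1s\ \Longrightarrow\ M_H(w)\le se^{\sigma T},\qquad
w\tH(\sigma)\ge1+\tfrac1s\ \Longrightarrow\ M_H(w)\ge\frac{e^{\sigma T}}{sw}.
\]
The first implication follows from $H^{*k}(T)\le e^{\sigma T}\tH(\sigma)^k$. For the second, define $r>0$ by $we^{-\sigma r}=1/s$. Then $w'e^{-\sigma t}\mathbf{1}_{\{t\le r\}}H(\mathrm{d}t)$ is a probability measure for some $w'\le w$. A random walk $(X_k)$ with this step distribution and $X_0=0$ visits $(T-r,T]$ a.s. Hence $M_H(w)\ge\E\sum_ke^{\sigma X_k}\mathbf{1}_{\{X_k\le T\}}\ge e^{\sigma(T-r)}$, as claimed.

Let $d=s^{1/4}$. By \eqref{profile}, shifting the argument by $d$ changes $\log\tF$ by an amount between $cs^{-3/4}$ and $Cs^{-3/4}\log^2s$. If $\tG(\sigma)>(1+s^{-1/2})\tF(\sigma)$, take $w=1/\tF(\sigma-2d)$ to obtain
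\[
M_G(w)\ge e^{\sigma T}/(sw),\qquad M_F(w)\le se^{(\sigma-d)T}.
\]
If $\tG(\sigma)<(1-s^{-1/2})\tF(\sigma)$, take $w=1/\tF(\sigma+2d)$ to obtain
\[
M_G(w)\le se^{\sigma T},\qquad M_F(w)\ge e^{(\sigma+d)T}/(sw).
\]
Both are impossible for large $s$, since $M_F$ and $M_G$ differ by a fixed polynomial and $\log w\le C\log^3s$.
\end{proof}

For large admissible $s$, let $w=1/\tF(s)$ and $F_\theta=\theta F+(1-\theta)G$ for $\theta\in[0,1]$. The function $-\log\tF_\theta$ is concave and lies within $2s^{-1/2}$ of $-\log\tF$ on $[s/4,4s]$. Comparing difference quotients over intervals of length $s/4$ shows that its derivative on $[s/2,2s]$ lies between $cL/s$ and $CL/s$. So $w\tF_\theta=1$ has a unique positive root $s_\theta$, with $s_1=s$ and $|s_\theta-s|\le C\sqrt s$. Also, $|w\tF_\theta(z)|\le w\tF_\theta(\sigma)\le C$ for $|z-s_\theta|\le s/(4L)$. By Taylor's formula and Cauchy's estimate, there is a constant $\varepsilon\in(0,1/20)$, fixed from now on, such that
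\begin{align}\label{local}
|1-w\tF_\theta(z)|\ge\frac{cL}{s}|z-s_\theta|\qquad\textrm{if}\ \ |\sigma-s|\le\frac{\varepsilon s}{L}\ \ \textrm{and}\ \ |y|\le\frac{\varepsilon s}{L}.
\end{align}

\begin{proposition}\label{prop_key}
There is a constant $c_1\in(0,1]$ with the following property. Let $s$ be large and admissible, let $\kappa\in[\log^{-3}s,1]$, and suppose that for $H=F$ and $H=G$,
\begin{align}\label{cramer}
|\tH^\circ(z)|\le\tF(\sigma)(1+|y|/s)^{-\kappa}\qquad(s/2\le\sigma\le2s,\ \ |y|\ge\varepsilon s/L).
\end{align}
Let $\Gamma$ be the curve $\{s-\gamma(y)+iy:y\in\mathbb{R}\}$, where
\[
\gamma(y)=\min\Bigl\{\frac s2,\ \frac{c_1\kappa s}{L}\log\Bigl(1+\max\Bigl(\frac{|y|}{s},\frac{\varepsilon}{L}\Bigr)\Bigr)\Bigr\}.
\]
Then $\gamma(y)\ge\gamma(0)\ge cs/\log^7s$ and
\begin{align}\label{key}
|e^{Ts}\tD(s)|\le e^{C\log^3s}\sup_{z\in\Gamma}|e^{Tz}\tD(z)|.
\end{align}
\end{proposition}

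\begin{proof}
We have $c\kappa s/L^2\le\gamma(0)\le\varepsilon s/L$, which gives the first assertion and shows that $s_\theta$ lies to the right of $\Gamma$. Let $W=\{z:s-\gamma(y)\le\sigma\le2s\}$. Write $F_\theta=A_\theta+B_\theta$ with $A_\theta=\theta F^\circ+(1-\theta)G^\circ$. Then $|w\tilde B_\theta|\le e^{-cs}$ on $W$.

Suppose $z\in W$ and $|y|\ge\varepsilon s/L$. If $c_1$ is small, \eqref{profile} gives $w\tF(\sigma)\le e^{CL\gamma(y)/s}\le(1+|y|/s)^{\kappa/2}$. So by \eqref{cramer},
\[
|w\tilde A_\theta(z)|\le(1+|y|/s)^{-\kappa/2}\le1-c/\log^5s .
\]
If $\sigma\ge s+\varepsilon s/L$, then $|w\tF_\theta(z)|\le w\tF_\theta(\sigma)\le1-c$. The rest of $W$ is covered by \eqref{local}. Hence the only zero of $1-w\tF_\theta$ in $W$ is the simple zero $s_\theta$, and $|1-w\tF_\theta|\ge1/s$ both on $\Gamma$ and on the part of $W$ with $|y|\ge\varepsilon s/L$.

Fix an integer $m>T/t_0$ such that $F^{*k}(T)=G^{*k}(T)$ for $k>m$, and let
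$J(\theta)=\sum_{k\ge m}w^{k+1}(\Delta*F_\theta^{*k})(T)$. Then
\begin{align}\label{Jzero}
\int_0^1J(\theta)\dd\theta=\sum_{k>m}\frac{w^k}{k}\bigl(F^{*k}(T)-G^{*k}(T)\bigr)=0 .
\end{align}
Since $B_\theta^{*k}$ is carried by $(T,\infty)$ for $k\ge m$, we may replace $F_\theta^{*k}$ in $J(\theta)$ by the absolutely continuous measure $F_\theta^{*k}-B_\theta^{*k}$. With $\varphi(x)=x^m/(1-x)$, Laplace inversion yields
\[
J(\theta)=\frac{w}{2\pi i}\int_{\sigma=2s}e^{Tz}\tD(z)\bigl[\varphi(w\tF_\theta(z))-\varphi(w\tilde B_\theta(z))\bigr]\frac{\mathrm{d}z}{z}.
\]
On $\Gamma$ and on the part of $W$ with $|y|\ge\varepsilon s/L$, the bracket is bounded by $Cs|w\tilde A_\theta(z)|\le Cs(1+|y|/s)^{-\kappa/2}$. So the integral converges absolutely and the contour can be moved to $\Gamma$. Since $\int_\Gamma(1+|y|/s)^{-\kappa/2}|\mathrm{d}z|/|z|\le C/\kappa$, the contribution of $\Gamma$ is at most $Cs^2w\sup_\Gamma|e^{Tz}\tD(z)|$ in modulus. The pole at $s_\theta$ contributes
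\[
-\frac{e^{Ts_\theta}\tD(s_\theta)}{s_\theta\tF_\theta'(s_\theta)}=\frac{e^{Ts_\theta}}{s_\theta}\frac{\mathrm{d}s_\theta}{\mathrm{d}\theta},
\]
where we differentiated the identity $\tF_\theta(s_\theta)=1/w$. Thus \eqref{Jzero} gives
\[
\Bigl|\int_{s_0}^s\frac{e^{Tx}}{x}\dd x\Bigr|\le Cs^2w\sup_\Gamma|e^{Tz}\tD(z)|.
\]
On the other hand, $|\tD(s)|=|\tG(s_0)-\tG(s)|\le\min(1,|s-s_0|)$, so
\begin{align}\label{roots}
|e^{Ts}\tD(s)|\le Cs\Bigl|\int_{s_0}^s\frac{e^{Tx}}{x}\dd x\Bigr|.
\end{align}
Since $w\le e^{C\log^3s}$, inequality \eqref{key} follows.
\end{proof}

\begin{proposition}\label{prop_cramer}
There is a constant $\kappa\in(0,1]$ such that \eqref{cramer} holds for all large $s\in S$.
\end{proposition}

\begin{proof}
Put $x=|y|/s$ and let $s/2\le\sigma\le2s$.

In case (RV), Proposition \ref{prop_close} gives $\tH^\circ(r)\sim\tF(r)$ as $r\to\infty$. By \eqref{monotone} and Potter's bounds, $|\tH^\circ(z)|\le C\tF(\sigma)x^{-\min(1,\alpha/2)}$ for $x\ge2$. This yields \eqref{cramer} for $x\ge x_0$, where $x_0$ is a large constant. The functions $\zeta\mapsto\tH^\circ(s\zeta)/\tF(s)$ are locally bounded on $\re\zeta>0$, uniformly in large $s$, and converge to $\zeta^{-\alpha}$ for $\zeta>0$. By Vitali's theorem, they converge locally uniformly. Hence $|\tH^\circ(z)|/\tF(\sigma)\le(1+\varepsilon^2/4)^{-\alpha/2}+o(1)$ for $\varepsilon\le x\le x_0$, and it suffices to decrease $\kappa$.

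In case (SD), $\Phi$ is unbounded, so $\tF(s)=o(1/s)$. By Proposition \ref{prop_close}, the same is true of $\tG$ along $S$. Therefore both densities are nondecreasing near $0$. For large admissible $s$ and $x\ge\varepsilon/L$, \eqref{monotone} and Proposition \ref{prop_close} give
\[
|\tH^\circ(z)|\le(1+2s^{-1/2})\tF(\sigma)(1+x^2/4)^{-1/2}\le\tF(\sigma)(1+x)^{-c\min(x,1)}.
\]
This settles the range $x\ge1$. It also proves \eqref{cramer} with the smaller exponent $\kappa=c/L$, for every large admissible $s$. Applying Proposition \ref{prop_key} with that exponent and $|\tD|\le2$, we obtain
\[
|\tD(s)|\le2\exp\bigl(C\log^3s-cs/\log^7s\bigr)\le e^{-\sqrt s}.
\]
Now let $s\in S$ be large. All points of $[s,2s]$ are admissible, so $|\tD|\le e^{-\sqrt s}$ there. The two-constants theorem in the right half-plane slit along $[s,2s]$ gives $|\tD(z)|\le2e^{-c\sqrt s}$ for $x\le1$, where $c$ is independent of $s$ by scaling. Consequently, $\tH^\circ(z)=e^{-\psi(z)}+O(e^{-c\sqrt s})$ for $x\le1$, for both $H=F$ and $H=G$. By Proposition \ref{prop_Phi}(b) and \eqref{profile}, for $\varepsilon/L\le x\le1$,
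\[
|\tH^\circ(z)|/\tF(\sigma)\le e^{-cLx^2}+O(e^{-c\sqrt s})\le e^{-cx}\le(1+x)^{-c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_main}]
(a) Suppose that $a:=\inf\operatorname{supp}\Delta<T$. The function $u(z)=\log|e^{az}\tD(z)/2|$ is subharmonic and nonpositive on $\sigma>0$. For large $r$, use \eqref{ell} to choose $R$ so that $\Lambda=S\cap[r,R]$ satisfies $\int_\Lambda\frac{\mathrm{d}\lambda}{\lambda\ell(\lambda)}=1$, and define
\[
V(z)=-\int_\Lambda g(z,\lambda)\frac{\mathrm{d}\lambda}{\ell(\lambda)},\qquad g(z,\lambda)=\log\Bigl|\frac{z+\lambda}{z-\lambda}\Bigr|.
\]
The function $V$ is continuous on $\sigma\ge0$, harmonic off $\Lambda$, and zero on the imaginary axis and at infinity. For $s\in\Lambda$, take $\Gamma$ and $\gamma$ from Proposition \ref{prop_key} with the constant $\kappa$ of Proposition \ref{prop_cramer}. We first show that, with $C_0$ independent of $r$ and $s$,
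\begin{align}\label{barrier}
V(z)-V(s)\le C_0\gamma(y)\qquad\textrm{for}\ z\in\Gamma.
\end{align}

Write $\gamma=\gamma(y)$ and $\sigma=s-\gamma\in[s/2,s]$. The difference $V(z)-V(\sigma)$ is the integral over $\Lambda$, against $\mathrm{d}\lambda/\ell(\lambda)$, of
\[
\frac12\log\Bigl(1+\frac{4\sigma\lambda y^2}{(\sigma-\lambda)^2((\sigma+\lambda)^2+y^2)}\Bigr).
\]
For $\lambda\le s/4$, this is at most $C(\lambda/s)\min(1,y^2/s^2)$. For $s/4\le\lambda\le2s$, it is at most $\frac12\log(1+\min(y^2,8s^2)/(\sigma-\lambda)^2)$. By \eqref{ell}, these two ranges contribute at most $C\min(|y|,s)/L$. For $\lambda\ge2s$, it is at most $8sy^2/(\lambda(\lambda^2+y^2))$. This range contributes at most $8(s/L)\log(1+|y|/s)$ by \eqref{ell}, and at most $8s$ by the choice of $R$. Altogether, $V(z)-V(\sigma)\le C\gamma$.

The difference $V(\sigma)-V(s)$ is the corresponding integral of $g(s,\lambda)-g(\sigma,\lambda)$. This is negative for $\lambda<\sigma$, at most $\gamma/s+\log(1+\gamma/|s-\lambda|)$ for $\sigma<\lambda<2s$, and at most $3\gamma/\lambda$ for $\lambda\ge2s$. Hence
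\[
V(\sigma)-V(s)\le\frac{C\gamma}{L}\log\frac{2s}{\gamma}+3\gamma\le C\gamma,
\]
where we used $\gamma\ge cs/L^2$. This proves \eqref{barrier}.

Let $\eta=(T-a)/(2C_0)$. We claim that $u\le\eta V$ when $r$ is large. Otherwise $u-\eta V$, which is upper semicontinuous and has nonpositive upper limits at the boundary and at infinity, attains a positive maximum. By the maximum principle, it does so at a point $s\in\Lambda$. Then $\tD(s)\ne0$, and $u(z)-u(s)\le\eta C_0\gamma(y)$ for $z\in\Gamma$ by \eqref{barrier}. Therefore, on $\Gamma$,
\[
\log\frac{|e^{Tz}\tD(z)|}{|e^{Ts}\tD(s)|}=u(z)-u(s)-(T-a)\gamma(y)\le-\frac{T-a}{2}\gamma(0)\le-\frac{cs}{\log^7s}.
\]
This contradicts \eqref{key} for large $r$, and the claim follows.

For fixed $z$, we have $g(z,\lambda)\sim2\sigma/\lambda$ as $\lambda\to\infty$, so $V(z)\to-2\sigma$ as $r\to\infty$. Thus $|\tD(z)|\le2e^{-(a+2\eta)\sigma}$ throughout the right half-plane. By the Paley--Wiener theorem, $\Delta$ is carried by $[a+2\eta,\infty)$, which contradicts the definition of $a$.

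(b) We construct a map $\tau$ with $\psi\circ\tau=\psi+2\pi i$. It leaves every integer power of $\tF$ unchanged, and this will give a function orthogonal to all the $F^{*k}$.

Let $\omega(r)=r/\Phi(\sqrt r)+\sqrt r$ and $\omega(0)=0$. By Proposition \ref{prop_Phi}(a), $\int_1^\infty\omega(r)r^{-2}\dd r<\infty$. The function $\omega$ is increasing and $\omega(r)/r$ decreases to $0$, so $\omega$ is subadditive. Choose $x_0>0$ with $\omega(\sigma)\le\sigma/40$ for $\sigma\ge x_0$, and let $\Omega=\{z:\sigma\ge x_0+40\omega(|y|)\}$. For $z\in\Omega$, we have $\omega(|z|)\le\sigma/20$. So if $|\zeta-z|\le13\omega(|z|)$, then $|\zeta|\le2|z|$ and $\re\zeta\ge\max(\sigma/3,\sqrt{|\zeta|})$, and hence
\[
\frac1{|\psi'(\zeta)|}\le\frac{|\zeta|}{\Phi(\re\zeta)}\le\omega(|\zeta|)\le2\omega(|z|).
\]
Since $4\pi<13$, the solution of $\dot\zeta=i/\psi'(\zeta)$ with $\zeta(0)=z$ stays in this disc up to time $2\pi$. The map $\tau(z)=\zeta(2\pi)$ is holomorphic near $\Omega$, with
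\[
\psi(\tau(z))=\psi(z)+2\pi i,\qquad\re\tau(z)\ge\sigma/3,\qquad|\tau(z)|\le2|z|.
\]

Next we use the classical construction in \cite{Ingham}. Let $b=T/8$ and define $r_j$ by $(40b+1)\omega(r_j)=j$. The integrability of $\omega(r)/r^2$ gives $\sum_j1/r_j<\infty$. Choose $j_0$ with $\sum_{j\ge j_0}2e/r_j\le b$, and let $Y=\sum_{j\ge j_0}2eU_j/r_j$, where the $U_j$ are independent and uniform on $(0,1)$. For $\sigma\ge0$, the $j$th factor of $P(z)=\E[e^{zY}]$ has modulus at most $\exp(2e\sigma/r_j)\min(1,r_j/(e|y|))$. So
\[
|P(z)|\le Ce^{b\sigma-(40b+1)\omega(|y|)}.
\]
In particular, $Y$ has a continuous density $p$, and $|P(z)|\le Ce^{bx-\omega(|y|)}$ on the curve $\Gamma_x=\{\sigma=x+40\omega(|y|)\}$. By Fourier inversion and Cauchy's theorem, $p(t)=\frac1{2\pi i}\int_{\Gamma_x}P(z)e^{-tz}\dd z$ for $t\ge0$. Define
\[
h(t)=\re\frac1{2\pi i}\int_{\Gamma_x}P(z)\bigl(e^{-tz}-e^{-t\tau(z)}\bigr)\dd z,\qquad t\ge0 .
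\]
This function is smooth, satisfies $h(0)=0$, and does not depend on $x\ge x_0$. Since $|h(t)|\le Ce^{(b-t/3)x}$ for all such $x$, it vanishes for $t>3b$. Let $(X_r)$ be the subordinator with Laplace exponent $\psi$. By Fubini's theorem,
\[
\E[h(X_r)]=(1-\cos2\pi r)\,\E[p(X_r)].
\]
This is positive for $r=1/2$, because $X_{1/2}$ has support $[0,\infty)$. So $h\not\equiv0$, whereas
\begin{align}\label{annihilate}
\int h\dd F^{*k}=0\qquad\textrm{for all}\ k\ge0 .
\end{align}

Finally, put $G(t)=F(t)+\xi h(T-t)$ for $0\le t\le T$ and $G(t)=F(t)$ for $t>T$. The signed measure $G-F$ has a bounded density and is carried by $[5T/8,T]$, where the density of $F$ is bounded away from zero. So $G$ is a distribution for small $\xi>0$. Any convolution containing $G-F$ twice vanishes on $[0,T]$, and therefore
\[
G^{*k}(T)-F^{*k}(T)=k\xi\int h\dd F^{*(k-1)}=0.\qedhere
\]
\end{proof}

\section{Construction of an Estimator and its Optimality}\label{section_4}

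Let $K_1,K_2,\ldots$ be i.i.d.\ copies of $K$, and let $p_n(k)$ be the proportion of $K_1,\ldots,K_n$ that are at least $k$. Given a class $\mathcal{C}$ of distributions, let $\hat F_n$ be any element of $\mathcal{C}$ which minimizes $\sup_k|G^{*k}(T)-p_n(k)|$ over $G\in\mathcal{C}$ up to an error $1/n$. No smoothing parameter is involved, and measurability is automatic since the data are discrete. If $F\in\mathcal{C}$, then
\begin{align}\label{mindist}
\sup_k|\hat F_n^{*k}(T)-F^{*k}(T)|\le2\sup_k|p_n(k)-F^{*k}(T)|+1/n .
\end{align}
Let $\mathcal{U}$ be the class of distributions on $(0,\infty)$ whose restriction to $(0,T]$ has a unimodal density, the mode being anywhere in $[0,T]$.

\begin{theorem}\label{theorem_consistency}
Fix $T>0$ and take $\mathcal{C}=\mathcal{U}$. If $F\in\mathcal{U}$ satisfies \emph{(RV)} or \emph{(SD)}, then $\sup_{t\le T}|\hat F_n(t)-F(t)|\to0$ a.s.
\end{theorem}

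\begin{proof}
By the Glivenko--Cantelli theorem, we may work on the event where the right side of \eqref{mindist} tends to $0$. Every subsequence has a further subsequence along which the restrictions of $\hat F_n$ to $[0,T]$ converge weakly to a measure $G$ and their modes converge to a point $x_*$. A unimodal density is at most $1/r$ at distance $r$ from its mode. So $G$ has a monotone density on each side of $x_*$, and its only possible atom is at $x_*$. Thus $G^{*k}$ has no atom at $T$ unless $kx_*=T$, and $G^{*k}([0,T])=F^{*k}(T)$ for all large $k$.

For such $k$ and any $s>0$, $G(\{0\})^k\le F^{*k}(T)\le e^{sT}\tF(s)^k$. Letting $k\to\infty$ and then $s\to\infty$ shows that $G(\{0\})=0$. After placing its missing mass beyond $T$, we have $G\in\mathcal{M}$, so $G=F$ on $[0,T)$ by Theorem \ref{theorem_main}(a). Also, $\hat F_n(T)\to F(T)$ by \eqref{mindist}. Hence $\hat F_n\to F$ pointwise on $[0,T]$, and the convergence is uniform since $F$ is continuous there.
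\end{proof}

We now turn to the rate of convergence. Fix $\alpha\in(0,1]$ and $0<A_1<A_2$ with $A_1T^\alpha<1$. Let $\mathcal{D}$ be the class of distributions $F$ whose restriction to $(0,T]$ has a nonincreasing density $f$ and which satisfy
\[
A_1t^\alpha\le F(t)\le A_2t^\alpha\qquad(0<t\le T).
\]
No smoothness of $f$ is assumed. Fix also an interval $I=[t_1,t_2]$ with $0<t_1<t_2<T$. In the remainder of the section, constants depend only on $\alpha,A_1,A_2,T$ and $I$. The next proposition is a quantitative form of Theorem \ref{theorem_main}(a).

\begin{proposition}\label{prop_stability}
Let $F,G\in\mathcal{D}$ have densities $f,g$ on $(0,T]$. If $\rho>0$ is sufficiently small and $\sup_k|F^{*k}(T)-G^{*k}(T)|\le\rho$, then
\[
\int_I|f-g|\le C\,\frac{\log\log(1/\rho)}{\log(1/\rho)}.
\]
\end{proposition}

\begin{proof}
Replace $F$ and $G$ by their restrictions to $(0,T]$, so that $f$ and $g$ are nonincreasing on $(0,\infty)$. Define $\Delta$ and $F_\theta$ as before, and let $f_\theta$ be the density of $F_\theta$. The definition of $\mathcal{D}$ and the argument for \eqref{monotone} give, for $\sigma\ge1$,
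\begin{align}\label{classbounds}
\tF_\theta(\sigma)\ge c\sigma^{-\alpha},\qquad|\tF_\theta(z)|\le C|z|^{-\alpha},\qquad F_\theta^{*k}(T)\le e^{kT}\tF_\theta(k)^k\le(C/k^\alpha)^k .
\end{align}

We first bound $\tD$ on the real axis. Let $s$ be large and $w=1/\tF(s)$, so that $cs^\alpha\le w\le Cs^\alpha$ and $w\tF_\theta=1$ has a real root $s_\theta>2$. For $\sigma\ge1$, the function $v(t)=e^{-\sigma t}f_\theta(t)$ satisfies $-\mathrm{d}v\ge v\dd t$. So for $y>0$,
\[
-\im\tF_\theta(z)=\frac1y\int(1-\cos yt)(-\mathrm{d}v(t))\ge\frac1y\int_0^T(1-\cos yt)v(t)\dd t>0 .
\]
Thus $s_\theta$ is the only zero of $1-w\tF_\theta$ in $\sigma\ge1$. If $A_2t_*^\alpha=A_1T^\alpha/2$, then $f_\theta\ge A_1T^{\alpha-1}/2$ on $(0,t_*)$. Hence $|\im\tF_\theta(1+iy)|\ge c/|y|$ for $|y|\ge1/T$. Moreover, $\re\tF_\theta(1+iy)\ge c$ for $|y|\le1/T$, and $|w\tF_\theta(z)|\le1/2$ for $|y|\ge Cs$. It follows that $|1-w\tF_\theta|\ge c/s$ on the line $\sigma=1$.

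Now repeat the residue computation of Proposition \ref{prop_key} with $m=0$, moving the contour from $\sigma=2s_\theta$ to $\sigma=1$. No subtraction is needed, since $|\tD(z)|\le C|z|^{-\alpha}$. The result is
\[
\sum_{k\ge1}\frac{w^k}{k}\bigl(F^{*k}(T)-G^{*k}(T)\bigr)=\int_{s_0}^s\frac{e^{Tx}}{x}\dd x+\frac{w}{2\pi i}\int_0^1\!\int_{\sigma=1}\frac{e^{Tz}\tD(z)}{z(1-w\tF_\theta(z))}\dd z\dd\theta .
\]
The last term is $O(s^2)$. Splitting the sum at a large constant multiple of $s$ and using \eqref{classbounds}, we see that the left side is at most $\rho e^{Cs\log s}+2$ in modulus. This is at most $3$ for
\[
s\le N:=c\log(1/\rho)/\log\log(1/\rho).
\]
By \eqref{roots}, the entire function $H(z)=e^{Tz}\tD(z)$ therefore satisfies $|H(s)|\le C_1(1+s)^3$ on $[0,N]$, for some $C_1\ge2$. (For bounded $s$ this is trivial.)

We next extend the bound to complex arguments. The subharmonic function $\log|H(z)/(C_1(1+z)^3)|$ is at most $T\sigma$ on $\sigma\ge0$ and is nonpositive on $[0,N]$. By the Phragm\'en--Lindel\"of principle in each of the two quadrants, it is bounded by the Poisson integral
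\[
\frac{4\sigma|y|}{\pi}\int_N^\infty\frac{Tx^2\dd x}{|x^2-z^2|^2}\le\frac{3T\sigma|y|}{N}\qquad(\sigma\ge0,\ |z|\le N/2).
\]
Let $d=T-t_2$ and $R=dN/(6T)$. Then $|H(z)|\le CR^3e^{d\sigma/2}$ on the semicircle $|z|=R$, $\sigma\ge0$.

Finally, $H(z)=\int e^{zt}h(t)\dd t$, where $h(t)=(f-g)(T-t)$ on $(0,T)$ and $h=0$ elsewhere. Let $\phi_R(t)=\frac1{2\pi}\int_{-R}^R(1-y^2/R^2)^4e^{-iyt}\dd y$. Then
\[
(h*\phi_R)(t)=\frac1{2\pi i}\int_{-iR}^{iR}(1+z^2/R^2)^4H(z)e^{-zt}\dd z .
\]
Following the device in \cite{Newman}, move the contour to the semicircle, where $|1+z^2/R^2|=2\sigma/R$. For $t\ge d$, this gives
\[
|(h*\phi_R)(t)|\le\frac CR\int\sigma^4e^{-d\sigma/2}\,|\mathrm{d}z|\le\frac CR .
\]
On the other hand, $\int\phi_R=1$ and $\int|x\phi_R(x)|\dd x\le C/R$. Since $f$ and $g$ are monotone and bounded by $2/t_1$ on $[t_1/2,\infty)$ and $\int|h|\le2$, we have $\int_{T-I}|h(t)-h(t-x)|\dd t\le C|x|$ for all $x$. Thus $\int_{T-I}|h-h*\phi_R|\le C/R$. Combining the two bounds yields $\int_I|f-g|\le C/R$, as desired.
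\end{proof}

\begin{theorem}\label{theorem_minimax}
For all large $n$,
\[
c\,\frac{\log\log n}{\log n}\le\inf_{\hat f}\sup_{F\in\mathcal{D}}\E_F\int_I|\hat f-f|\le C\,\frac{\log\log n}{\log n},
\]
where the infimum is over all estimators based on $K_1,\ldots,K_n$. The upper bound is attained by the density of $\hat F_n$ with $\mathcal{C}=\mathcal{D}$.
\end{theorem}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the right side of \eqref{mindist} exceeds $n^{-1/4}$ with probability at most $Ce^{-c\sqrt n}$. The loss is at most $2$, so Proposition \ref{prop_stability} with $\rho=n^{-1/4}$ gives the upper bound.

For the lower bound, choose $A$ with $A_1<A<\min(A_2,T^{-\alpha})$. Let $F_*(t)=At^\alpha(1-\xi t)$ on $[0,T]$, with the remaining mass beyond $T$. For small $\xi>0$, $F_*$ satisfies the inequalities defining $\mathcal{D}$ strictly, and its density satisfies $f_*>0$ and $f_*'<0$ on $(0,T]$. Divide $I$ into $2m$ equal cells. By rescaling a fixed bump, choose smooth functions $\phi_j$ supported in the $j$th cell with $\int\phi_j=0$, $|\phi_j'|\le\min_I|f_*'|$ and $\int|\phi_j|=c/m^2$. For large $m$ and every $x\in[-1,1]^{2m}$, the density $f_x=f_*+\sum_jx_j\phi_j$ defines a distribution $F_x\in\mathcal{D}$.

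We use the parametrization of sign patterns in \cite{HobbyRice}. For a point $v=(v_0,\ldots,v_m)$ of the unit sphere in $\mathbb{R}^{m+1}$, cut $I$ into consecutive intervals of lengths $v_i^2|I|$ and give the $i$th interval the sign of $v_i$. Let $x_j(v)$ be the average of this sign function over the $j$th cell. The map $v\mapsto x(v)$ is odd and continuous. There are at most $m$ cuts, so $|x_j(v)|=1$ for at least $m$ indices $j$. By the Borsuk--Ulam theorem, there is an $x=x(v)$ with
\[
F_x^{*k}(T)=F_{-x}^{*k}(T)\qquad\textrm{for}\ k=1,\ldots,m .
\]
For this $x$, we have $\int_I|f_x-f_{-x}|\ge c/m$. By \eqref{count}, the two distributions of $K$ agree on $\{0,\ldots,m-1\}$, so by \eqref{classbounds} their total variation distance is at most $(C/m^\alpha)^m$. With $m=\lceil2\log n/(\alpha\log\log n)\rceil$, this is at most $1/(2n)$ for large $n$. The distributions of the two samples are then at distance at most $1/2$, and Le Cam's two-point inequality bounds the minimax risk below by $c/m$.
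\end{proof}

\section{Application: Standard Waiting-Time Models}\label{section_5}

The gamma, Weibull, log-logistic, Lomax and Mittag--Leffler distributions have unimodal densities and satisfy (RV). The lognormal distribution is self-decomposable by \cite{Thorin}. It satisfies \eqref{criterion}, although only barely, since $-\log F(t)$ is of order $\log^2t$. For each of these models, the count in a single interval identifies $F$ on $[0,T]$ within $\mathcal{M}$, and Theorem \ref{theorem_consistency} applies. For example, a renewal process with waiting times in $\mathcal{M}$ whose count at one time $T$ is Poisson with positive mean must be a Poisson process on $[0,T]$. The Lomax and Mittag--Leffler distributions, and the gamma and Weibull distributions with shape parameter at most $1$, also belong to classes $\mathcal{D}$ covered by Theorem \ref{theorem_minimax}.

In the setting of \cite{KK}, $F$ is the distribution of $D_\delta$ for a subordinator $(D_t)$. Changing $\delta$ multiplies $\Phi$ by a constant, so in the self-decomposable case the answer depends on neither $\delta$ nor $T$. For the gamma subordinator, $\Phi$ is bounded and $F$ is identified. If $q(t)=\log^p(1/t)$ near $0$ with $p>0$, then $\Phi(s)$ is of order $\log^ps$, and $F$ is identified exactly when $p\le1$. For the $\beta$-stable and tempered $\beta$-stable subordinators, including the inverse Gaussian one, $\Phi(s)$ is of order $s^\beta$ and $F$ is never identified.

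\begin{remark}
(a) \textbf{(The stable model cannot be verified from counts)} Nonuniqueness persists among subordinators. Let $(D_t)$ be $\beta$-stable with L\'evy measure $\nu$, and take $h$ from \eqref{annihilate} for the distribution of $D_\delta$. Let $\mu$ be the signed measure on $[0,T]$ with distribution function $h(T-t)$; it has total mass $0$. For small $\xi>0$, $\nu+\xi\mu$ is the L\'evy measure of another subordinator $(D'_t)$. Since $\mu*\mu$ vanishes on $[0,T]$, expanding the convolution exponential gives
\[
\PP(D'_{k\delta}\le T)=\PP(D_{k\delta}\le T)+k\delta\xi\,\E[h(D_{k\delta})]=\PP(D_{k\delta}\le T).
\]
The two subordinators have different jump intensities inside the observation interval, yet exactly the same distribution of $K$. This does not affect the estimation of $\beta$ within the stable family.

(b) \textbf{(Scope)} Theorem \ref{theorem_main} makes no claim about competitors outside $\mathcal{M}$, and the equivalence with \eqref{criterion} is proved for self-decomposable $F$ only. The rate in Theorem \ref{theorem_minimax} concerns compact subintervals of $(0,T)$. We have not determined the rate in the lognormal case.
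\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BakerKharrat} R.~Baker and T.~Kharrat. Event count distributions from renewal processes: fast computation of probabilities. arXiv:1610.06157, 2016.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \textit{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Buterin06} S.~A. Buterin. Inverse spectral reconstruction problem for the convolution operator perturbed by a one-dimensional operator. \textit{Math. Notes}, 80:631--644, 2006.

\bibitem{Buterin07} S.~A. Buterin. On an inverse spectral problem for a convolution integro-differential operator. \textit{Results Math.}, 50:173--181, 2007.

\bibitem{Duval} C.~Duval. Nonparametric estimation of a renewal reward process from discrete data. arXiv:1207.1611, 2012.

\bibitem{GinsbergNewman} J.~I. Ginsberg and D.~J. Newman. Generators of certain radical algebras. \textit{J. Approx. Theory}, 3:229--235, 1970.

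\bibitem{GOT} P.~Greenwood, E.~Omey, and J.~L. Teugels. Harmonic renewal measures. \textit{Z. Wahrsch. Verw. Gebiete}, 59:391--409, 1982.

\bibitem{HobbyRice} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \textit{Proc. Amer. Math. Soc.}, 16:665--670, 1965.

\bibitem{Ignatyev} M.~Ignatyev. On an inverse spectral problem for the convolution integro-differential operator of fractional order. \textit{Results Math.}, 73:34, 2018.

\bibitem{Ingham} A.~E. Ingham. A note on Fourier transforms. \textit{J. London Math. Soc.}, 9:29--32, 1934.

\bibitem{KK} P.~Kerger and K.~Kobayashi. Parameter estimation for one-sided heavy-tailed distributions. arXiv:2005.03662, 2020.

\bibitem{McShane} B.~McShane, M.~Adrian, E.~T. Bradlow, and P.~S. Fader. Count models based on Weibull interarrival times. \textit{J. Bus. Econom. Statist.}, 26:369--378, 2008.

\bibitem{Newman} D.~J. Newman. Simple analytic proof of the prime number theorem. \textit{Amer. Math. Monthly}, 87:693--696, 1980.

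\bibitem{Potts} T.~Potts. \textit{Properties of Convolution Operators on $L^p(0,1)$}. PhD thesis, University of York, 2012.

\bibitem{Sato} K.~Sato. \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Simon} B.~Simon. A new approach to inverse spectral theory, I. Fundamental formalism. \textit{Ann. of Math.}, 150:1029--1057, 1999.

\bibitem{Thorin} O.~Thorin. On the infinite divisibility of the lognormal distribution. \textit{Scand. Actuar. J.}, 1977:121--148, 1977.

\bibitem{Vardi} Y.~Vardi. Nonparametric estimation in renewal processes. \textit{Ann. Statist.}, 10:772--785, 1982.

\bibitem{Winkelmann} R.~Winkelmann. Duration dependence and dispersion in count-data models. \textit{J. Bus. Econom. Statist.}, 13:467--474, 1995.

\end{thebibliography}

\end{document}
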